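# A Short Proof of the Universal Average-Case Optimality of Polyak Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scieur & Pedregosa (2020) showed that average-case optimal methods for quadratic minimization converge to Polyak momentum whenever the expected spectral density is positive on its supporting interval. Their proof invokes Rakhmanov's theorem on orthogonal polynomials, which contains the whole difficulty. We give a short, self-contained proof that uses no asymptotic result on orthogonal polynomials. It consists of one inequality with two free parameters, followed by two substitutions. The argument allows the spectral distribution to have a singular part, gives explicit bounds at every iteration, and reproves Rakhmanov's theorem on an interval.

## 1. Introduction

In average-case analysis, a method is judged by its expected error on a random problem. For quadratic objectives, the best first-order method in this sense is a momentum method whose parameters vary with the iteration and depend on the whole expected spectrum of the Hessian.

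Scieur & Pedregosa (2020) proved that, in the limit, only the edges of the spectrum matter. The parameters converge to those of Polyak (1964), and so does the rate. Their argument is a reduction to a theorem of Rakhmanov (1983), and the convergence of the parameters is in fact equivalent to that theorem (Remark 1). A simpler proof therefore has to simplify Rakhmanov's theorem itself.

**Contributions.** We prove the following statements from first principles.

> **Main result 1 (informal).** If the expected spectral distribution lives on $[\ell,L]$ and has positive density almost everywhere there, then the optimal momentum and step size converge to Polyak's. See Theorem 3.1.

> **Main result 2 (informal).** Under the same hypothesis, the ratio of two consecutive optimal expected errors converges to Polyak's rate, and hence so does the $t$-th root of the error. See Theorem 3.2.

Both follow from an explicit bound, Theorem 3.3. Beyond basic measure theory, the tools are Cauchy's theorem, the Cauchy–Schwarz inequality and the density of polynomials in $L^2$.

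**Paper organization.** We set up the problem in §2, state the theorems in §3 and illustrate them in §4. The proof is outlined in §5 and given in §6–7. Appendix A verifies the standard algebraic facts that it uses.

### 1.1. Related work

The framework is due to Pedregosa & Scieur (2020), and the algebra of residual polynomials is classical (Fischer, 1996). Theorems 3.1 and 3.2 are those of Scieur & Pedregosa (2020), stated under a slightly weaker hypothesis.

Rakhmanov's proof was simplified by Máté et al. (1985), Rakhmanov (1987) and Nevai (1991). Khrushchev (2001) gave a proof through Schur functions; see Simon (2005, Ch. 9) for an exposition. Denisov (2004) allowed mass points outside the interval, and Remling (2011) derived this extension from the theory of reflectionless operators.

The shortest complete route to Theorems 3.1 and 3.2 that we know of has six stages:

1. Construct the Bernstein–Szegő approximations of a measure on the unit circle.
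2. Bound the recurrence coefficients on the circle by an $L^1$ integral of orthonormal polynomials.
3. Show that this integral tends to zero.
4. Transfer the result to an interval.
5. Deduce ratio asymptotics outside the interval, in order to normalize the polynomials at the origin.
6. Obtain the rate from the Poincaré–Perron theorem.

Our Lemmas 2 and 3 are short counterparts of stages 1 and 3. The other four stages are replaced by the two substitutions of §7.1.

Several ingredients are borrowed. Lemma 2 is a one-sided form of the Bernstein–Szegő identity (see Lubinsky, 2000), and we prove it by a standard rank-one resolvent computation (see Teschl, 2000). Combining such an identity with Cauchy–Schwarz and an approximation argument is the idea of Máté et al. (1985) and Rakhmanov (1987), the closest earlier work. A sharp inequality whose equality case forces constant coefficients also appears in Remling (2010). What is new, to our knowledge, is the use of the two-parameter inequality of Lemma 3 for residual polynomials, and the bounds of Theorem 3.3 that it yields.

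**Notation.** Vectors and matrices are in boldface. We write $\Pi_t$ for the space of real polynomials of degree *less than* $t$, and $\mathbb C_+$ for the open upper half-plane. Integrals without limits are over $[\ell,L]$.

## 2. Average-Case Analysis on Quadratics

This section fixes the setting and describes the two methods to be compared.

### 2.1. Setting

Consider the problem

$$\min_{\boldsymbol x\in\mathbb R^d}\ f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^\top\boldsymbol H(\boldsymbol x-\boldsymbol x^\star),\tag{OPT}$$

where $\boldsymbol H$ is a random symmetric positive-definite matrix. The initial error $\boldsymbol x_0-\boldsymbol x^\star$ is independent of $\boldsymbol H$, is almost surely nonzero, and has second-moment matrix $R^2\boldsymbol I$. The *expected spectral distribution* is the finite measure $\mu$ defined by $\int\psi\,\mathrm d\mu=\mathbb E\operatorname{tr}\psi(\boldsymbol H)$.

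**Assumption 1.** *The measure $\mu$ is supported on $[\ell,L]$, where $0<\ell<L$, and the density of its absolutely continuous part is positive almost everywhere on $[\ell,L]$.*

This assumption is in force throughout. It places no condition on the singular part of $\mu$.

### 2.2. Optimal average-case methods

A first-order method forms $\boldsymbol x_t-\boldsymbol x_0$ as a predetermined linear combination of the earlier gradients. Since $\nabla f(\boldsymbol x)=\boldsymbol H(\boldsymbol x-\boldsymbol x^\star)$, induction gives $\boldsymbol x_t-\boldsymbol x^\star=P(\boldsymbol H)(\boldsymbol x_0-\boldsymbol x^\star)$ for a polynomial with $\deg P\le t$ and $P(0)=1$. By independence,

$$\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=R^2\int P^2\,\mathrm d\mu.\tag{1}$$

The method is *average-case optimal* if it minimizes (1) for every $t$. Accordingly, let

$$P_t=\operatorname*{arg\,min}_{\deg P\le t,\ P(0)=1}\int P^2\,\mathrm d\mu,\qquad r_t=\int P_t^2\,\mathrm d\mu,\qquad\delta_t=r_{t-1}-r_t.\tag{2}$$

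Put $\mathrm d\nu=\lambda\,\mathrm d\mu$, and write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$. The next lemma is standard linear algebra and is proved in Appendix A.

**Lemma 1.** *The minimizer $P_t$ is unique and has degree $t$. It satisfies $r_t>0$ and*

$$\langle P_t,G\rangle_\nu=0\quad(G\in\Pi_t),\qquad\int P_tP_k\,\mathrm d\mu=r_t\quad(0\le k\le t).\tag{3}$$

*With the conventions $m_1=0$ and $P_{-1}=1$, there are unique numbers $m_t,h_t$ such that*

$$P_t=P_{t-1}+m_t(P_{t-1}-P_{t-2})-h_t\lambda P_{t-1}\qquad(t\ge1).\tag{4}$$

*Moreover,*

$$\delta_t=h_t\|P_{t-1}\|_\nu^2>0\quad(t\ge1),\qquad\delta_t=m_t\delta_{t-1}\quad(t\ge2).\tag{5}$$

Thus the method

$$\boldsymbol x_t=\boldsymbol x_{t-1}+m_t(\boldsymbol x_{t-1}-\boldsymbol x_{t-2})-h_t\nabla f(\boldsymbol x_{t-1})\tag{6}$$

is average-case optimal, and it is the only optimal method of this form. In the notation of Scieur & Pedregosa (2020), $a_t=1+m_t$ and $b_t=-h_t$.

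### 2.3. Polyak momentum and its characteristic root

Polyak momentum is the iteration (6) with the constant parameters

$$m=\left(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\right)^2,\qquad h=\frac4{(\sqrt L+\sqrt\ell)^2}.\tag{PM}$$

They satisfy $h\ell=(1-\sqrt m)^2$ and $hL=(1+\sqrt m)^2$.

At an eigenvalue $\lambda$, the characteristic equation of this iteration is $z^2-(1+m-h\lambda)z+m=0$. Solving for $\lambda$ gives the Joukowski map $z\mapsto(1+m-z-m/z)/h$. It sends the half-disc $\{|z|<\sqrt m,\ \operatorname{Im}z>0\}$ conformally onto $\mathbb C_+$, and its semicircle onto $[\ell,L]$.

From now on, $z(\cdot)$ denotes the inverse map. It is bounded and holomorphic on $\mathbb C_+$, with positive imaginary part. It extends continuously to $[\ell,L]$, where

$$|z|^2=m,\qquad2\operatorname{Re}z=1+m-h\lambda,\qquad\operatorname{Im}z=\tfrac h2\sqrt{(L-\lambda)(\lambda-\ell)}.\tag{7}$$

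Hence, for $\lambda\in[\ell,L]$ and real $U,V$,

$$|U-zV|^2=(U-V)(U-mV)+h\lambda UV.\tag{8}$$

Finally, define the Marchenko–Pastur law on $[\ell,L]$ by

$$\mathrm d\omega=\frac{\operatorname{Im}z(\lambda)}{\pi m\lambda}\,\mathrm d\lambda.\tag{9}$$

It has mass one, by the elementary integral $\int\sqrt{(L-\lambda)(\lambda-\ell)}\,\lambda^{-1}\mathrm d\lambda=\frac\pi2(\sqrt L-\sqrt\ell)^2$.

## 3. Convergence to Polyak Momentum

We first state the convergence of the parameters, and then that of the rate.

**Theorem 3.1.** *Under Assumption 1, the parameters of the average-case optimal method (6) satisfy*

$$m_t\to\left(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\right)^2,\qquad h_t\to\frac4{(\sqrt L+\sqrt\ell)^2}\qquad\text{as }t\to\infty.$$

**Theorem 3.2.** *Under Assumption 1, we have $r_t/r_{t-1}\to m$, and every average-case optimal method satisfies*

$$\lim_{t\to\infty}\sqrt[t]{\mathbb E\left[\frac{\|\boldsymbol x_t-\boldsymbol x^\star\|^2}{\|\boldsymbol x_0-\boldsymbol x^\star\|^2}\right]}=\left(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\right)^2.$$

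A single quantity controls both limits. By Assumption 1, every $\nu$-null subset of $[\ell,L]$ is Lebesgue-null, so $\omega$ has a density with respect to $\nu$. Define

$$\varphi=\sqrt{\frac{\mathrm d\omega}{\mathrm d\nu}},\qquad\varepsilon_t=\min_{G\in\Pi_t}\|\varphi-G\|_\nu^2.\tag{10}$$

Then $\|\varphi\|_\nu=1$. Polynomials are dense in $L^2$ of any finite measure on a compact interval, so

$$\varepsilon_t\to0.\tag{11}$$

**Theorem 3.3.** *Under Assumption 1, for every $t\ge1$,*

$$\left(\sqrt{\frac{r_t}{m\,r_{t-1}}}-1\right)^2\le\varepsilon_t,\qquad\left(\sqrt{\frac h{h_t}}-1\right)^2\le m\,\varepsilon_t.\tag{12}$$

**Remark 1.** By (4), the Jacobi matrix of $\nu$ has diagonal entries $(1+m_t)/h_t$ and off-diagonal entries $\sqrt{m_{t+1}/(h_th_{t+1})}$. By Theorem 3.1, these tend to $(L+\ell)/2$ and $(L-\ell)/4$. Our proof applies to every finite measure satisfying Assumption 1, so it gives Rakhmanov's theorem on an interval in full generality. The converse implication is the argument of Scieur & Pedregosa (2020).

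## 4. Two Examples

The following examples illustrate Theorem 3.3 and are not used in the proof.

**An exact case.** Let $\mathrm d\mu$ be proportional to $\lambda^{-1}\mathrm d\omega$. Then $\varphi$ is constant, so $\varepsilon_t=0$ for all $t\ge1$. By (12) and (5), $r_t=m^tr_0$, $h_t=h$, and $m_t=m$ for $t\ge2$. For this distribution, Polyak momentum started with a gradient step of size $h$ is optimal at every iteration.

**An extreme case.** Let $\mu$ concentrate at $L$ while still satisfying Assumption 1. Then $h_1=\int\lambda\,\mathrm d\mu/\int\lambda^2\,\mathrm d\mu$ tends to $1/L$, so $(\sqrt{h/h_1}-1)^2$ tends to $m$. Since $\varepsilon_1\le1$, the constant $m$ in (12) cannot be lowered.

## 5. Outline of the proof

Fix $t\ge1$. For $c\in\mathbb R$ and $s>0$, consider

$$F=P_t-(c+sz)P_{t-1}.\tag{13}$$

A contour integral bounds weighted integrals of $1/|F|^2$ from above (Lemma 2). Cauchy–Schwarz turns this into the lower bound $\int|F|^2\,\mathrm d\mu\ge(1-\varepsilon_t)\,sm\delta_t$ (Lemma 3).

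The same integral can be computed exactly from (3) and (8). For two choices of $(c,s)$, it equals $sm\delta_t$ minus a positive multiple of one of the squares in (12). These squares must therefore be small.

## 6. An inequality for residual polynomials

In this section $t\ge1$, $c\in\mathbb R$ and $s>0$ are arbitrary, and $F$ is given by (13). On $[\ell,L]$ we have $\operatorname{Im}F=-sP_{t-1}\operatorname{Im}z$, so $F$ has only finitely many zeros there.

**Lemma 2.** *For every $G\in\Pi_t$,*

$$sm\delta_t\int\frac{\lambda\,G^2}{|F|^2}\,\mathrm d\omega\le\|G\|_\nu^2.$$

*Proof.* The entries of the column vector $\boldsymbol q=(P_k/\|P_k\|_\nu)_{0\le k<t}$ form an orthonormal basis of $\Pi_t$. Write $G=\boldsymbol g^\top\boldsymbol q$ and $P_{t-1}=\boldsymbol e^\top\boldsymbol q$, so that $\|\boldsymbol g\|=\|G\|_\nu$ and $\boldsymbol e=(0,\dots,0,\|P_{t-1}\|_\nu)^\top$.

Let $\boldsymbol J=\int\lambda\,\boldsymbol q\boldsymbol q^\top\mathrm d\nu$, a real symmetric matrix. The entries of $\boldsymbol J\boldsymbol q$ are the orthogonal projections onto $\Pi_t$ of the entries of $\lambda\boldsymbol q$. Only the last of these lies outside $\Pi_t$, and by (4) the component of $\lambda P_{t-1}$ orthogonal to $\Pi_t$ is $-P_t/h_t$. Together with (5), this gives the polynomial identity $(\boldsymbol J-\lambda\boldsymbol I)\boldsymbol q=\delta_t^{-1}P_t\,\boldsymbol e$.

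For $\zeta\in\mathbb C_+$, define the complex symmetric matrix

$$\boldsymbol A=\boldsymbol J-\zeta\boldsymbol I-\delta_t^{-1}\big(c+sz(\zeta)\big)\,\boldsymbol e\boldsymbol e^\top.$$

It satisfies

$$\boldsymbol A\,\boldsymbol q(\zeta)=\delta_t^{-1}F(\zeta)\,\boldsymbol e,\tag{14}$$

$$-\operatorname{Im}(\boldsymbol y^*\boldsymbol A\boldsymbol y)=\|\boldsymbol y\|^2\operatorname{Im}\zeta+s\,\delta_t^{-1}|\boldsymbol e^\top\boldsymbol y|^2\operatorname{Im}z(\zeta)\qquad(\boldsymbol y\in\mathbb C^t).\tag{15}$$

By (15), $\boldsymbol A$ is invertible. The first entry of $\boldsymbol q$ is a nonzero constant, so (14) gives $F(\zeta)\ne0$.

Now take $\boldsymbol y=\boldsymbol A^{-1}\boldsymbol g$ and set $\Phi(\zeta)=\boldsymbol g^\top\boldsymbol A^{-1}\boldsymbol g$. Since $\boldsymbol g$ is real, $\overline{\Phi(\zeta)}=\boldsymbol y^*\boldsymbol A\boldsymbol y$. Since $\boldsymbol A$ is symmetric, (14) gives $G(\zeta)=\boldsymbol q(\zeta)^\top\boldsymbol A\boldsymbol y=\delta_t^{-1}F(\zeta)\,\boldsymbol e^\top\boldsymbol y$. Therefore (15) implies

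$$\operatorname{Im}\Phi(\zeta)\ge s\,\delta_t\left|\frac{G(\zeta)}{F(\zeta)}\right|^2\operatorname{Im}z(\zeta)\ge0.\tag{16}$$

The matrix $\boldsymbol A+\zeta\boldsymbol I$ is bounded on $\mathbb C_+$, so the holomorphic function $\Phi(\zeta)+\|\boldsymbol g\|^2/\zeta$ is $O(|\zeta|^{-2})$ at infinity. By Cauchy's theorem, its integral along any line $\operatorname{Im}\zeta=\eta>0$ vanishes. Taking imaginary parts,

$$\int_{\mathbb R}\operatorname{Im}\Phi(\lambda+i\eta)\,\mathrm d\lambda=\|\boldsymbol g\|^2\int_{\mathbb R}\frac{\eta\,\mathrm d\lambda}{\lambda^2+\eta^2}=\pi\|G\|_\nu^2.$$

Insert (16), restrict the integral to $[\ell,L]$, and let $\eta\to0$. Fatou's lemma gives

$$s\,\delta_t\int\frac{G^2}{|F|^2}\operatorname{Im}z\,\mathrm d\lambda\le\pi\|G\|_\nu^2,$$

which is the claim, by (9). $\square$

**Lemma 3.** *We have*

$$\int|F|^2\,\mathrm d\mu\ge(1-\varepsilon_t)\,sm\delta_t.$$

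*Proof.* We may assume $\varepsilon_t<1$. Let $G$ be the orthogonal projection of $\varphi$ onto $\Pi_t$ in $L^2(\nu)$, so that $\langle G,\varphi\rangle_\nu=\|G\|_\nu^2=1-\varepsilon_t$. The zeros of $F$ form an $\omega$-null set, so $\varphi=0$ $\mu$-almost everywhere on that set, and we omit it from integrals containing $\varphi$. By Cauchy–Schwarz in $L^2(\mu)$, the identity $\varphi^2\lambda\,\mathrm d\mu=\mathrm d\omega$, and Lemma 2,

$$(1-\varepsilon_t)^2=\left(\int G\varphi\lambda\,\mathrm d\mu\right)^2\le\int|F|^2\,\mathrm d\mu\int\frac{\lambda\,G^2}{|F|^2}\,\mathrm d\omega\le\frac{1-\varepsilon_t}{sm\delta_t}\int|F|^2\,\mathrm d\mu.\qquad\square$$

## 7. Asymptotics of optimal methods

It remains to choose $c$ and $s$. In both cases below we apply (8) with $U=P_t-cP_{t-1}$ and $V=sP_{t-1}$.

### 7.1. Proof of Theorem 3.3

#### 7.1.1. The error ratio

Take $c=0$ and $s=\sqrt{r_t/(m\,r_{t-1})}$. By (8) and (3),

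$$\int|F|^2\,\mathrm d\mu=r_t-(1+m)s\,r_t+ms^2r_{t-1}=r_t(2-s-sm).$$

The choice of $s$ also gives $sm\delta_t=r_t(1/s-sm)$. Subtracting and applying Lemma 3,

$$\frac{r_t(1-s)^2}s=sm\delta_t-\int|F|^2\,\mathrm d\mu\le\varepsilon_t\,sm\delta_t\le\frac{\varepsilon_t\,r_t}s.$$

Hence $(s-1)^2\le\varepsilon_t$, which is the first bound in (12).

#### 7.1.2. The step size

Take $s=\sqrt{h_t/h}$, which is positive by (5), and $c=1-s$. With $D=P_{t-1}-P_t$ we have $U=V-D$, so (8) reads

$$|F|^2=D^2-s(1-m)DP_{t-1}+hs\lambda\big(P_t+(s-1)P_{t-1}\big)P_{t-1}.$$

By (3), $\int D^2\,\mathrm d\mu=\int DP_{t-1}\,\mathrm d\mu=\delta_t$ and $\langle P_t,P_{t-1}\rangle_\nu=0$. By (5), $h\|P_{t-1}\|_\nu^2=\delta_t/s^2$. Therefore

$$\int|F|^2\,\mathrm d\mu=\delta_t\left(1-s(1-m)+\frac{s-1}s\right)=sm\delta_t-\frac{\delta_t(1-s)^2}s.$$

Lemma 3 gives $(1-s)^2/s\le\varepsilon_t\,sm$, that is, $(1/s-1)^2\le m\varepsilon_t$. This is the second bound in (12). $\square$

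### 7.2. Proof of Theorem 3.1

Let $\rho_t=r_t/r_{t-1}$. By (11) and (12), $h_t\to h$ and $\rho_t\to m$. Since $m<1$, (5) gives

$$m_t=\frac{\delta_t}{\delta_{t-1}}=\rho_{t-1}\,\frac{1-\rho_t}{1-\rho_{t-1}}\to m.\qquad\square$$

### 7.3. Proof of Theorem 3.2

We have just shown that $r_t/r_{t-1}\to m$, and so $r_t^{1/t}\to m$. It remains to account for the normalization inside the expectation.

Let $\boldsymbol u=(\boldsymbol x_0-\boldsymbol x^\star)/\|\boldsymbol x_0-\boldsymbol x^\star\|$ and $\boldsymbol\Sigma=\mathbb E[\boldsymbol u\boldsymbol u^\top]$. A nonzero vector in the kernel of $\boldsymbol\Sigma$ would be almost surely orthogonal to $\boldsymbol x_0-\boldsymbol x^\star$. This is impossible, because the second-moment matrix of $\boldsymbol x_0-\boldsymbol x^\star$ is $R^2\boldsymbol I$. Hence $\sigma\boldsymbol I\preceq\boldsymbol\Sigma\preceq\boldsymbol I$ for some $\sigma>0$. By independence,

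$$\mathbb E\left[\frac{\|\boldsymbol x_t-\boldsymbol x^\star\|^2}{\|\boldsymbol x_0-\boldsymbol x^\star\|^2}\right]=\mathbb E\operatorname{tr}\big(P_t(\boldsymbol H)^2\,\boldsymbol\Sigma\big)\in[\sigma r_t,\ r_t].$$

Taking $t$-th roots finishes the proof. $\square$

## 8. Conclusion and future work

The convergence of optimal methods to Polyak momentum comes down to the fact that one function, $\sqrt{\mathrm d\omega/\mathrm d\nu}$, can be approximated by polynomials in $L^2(\nu)$. The approximation error controls both the step size and the error ratio at every iteration.

Two questions remain. The first is for which densities the bounds (12) have the right order as $t\to\infty$. The second is whether the argument extends to spectra made of several intervals, where the optimal parameters need not converge and a replacement for the root $z$ is required.

## A. Proof of Lemma 1

**Orthogonality.** Since $\mu$ has infinite support, $\int P^2\,\mathrm d\mu$ is a positive-definite quadratic form on polynomials. It therefore has a unique minimizer $P_t$ on the affine space $1+\lambda\Pi_t$, and $r_t>0$. The optimality condition is $\int P_t\,\lambda G\,\mathrm d\mu=0$ for all $G\in\Pi_t$, which is the first part of (3). As $P_t\ne0$, this forces $P_t\notin\Pi_t$, so $\deg P_t=t$.

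For $k\le t$ we have $P_k-P_t\in\lambda\Pi_t$, which gives the second part of (3). In particular, $\delta_t=\int(P_{t-1}-P_t)^2\,\mathrm d\mu>0$.

**Recurrence.** For $0\le k\le t-3$ we have $\langle\lambda P_{t-1},P_k\rangle_\nu=\langle P_{t-1},\lambda P_k\rangle_\nu=0$. The expansion of $\lambda P_{t-1}$ in the orthogonal basis $P_0,\dots,P_t$ is thus

$$\lambda P_{t-1}=\alpha P_t+\beta P_{t-1}+\gamma P_{t-2},$$

with $\gamma=0$ if $t=1$. Comparing degrees gives $\alpha\ne0$, and evaluating at $0$ gives $\alpha+\beta+\gamma=0$. This is (4) with $h_t=-1/\alpha$ and $m_t=\gamma/\alpha$. The coefficients are unique because $\lambda P_{t-1}$ has degree $t$ and, for $t\ge2$, $P_{t-1}-P_{t-2}$ has degree $t-1$.

**The identities (5).** Multiply (4) by $P_{t-1}$ and integrate against $\mu$. By (3), this gives $r_t=r_{t-1}-h_t\|P_{t-1}\|_\nu^2$. For $t\ge2$, integrate (4) itself against $\mu$. Since $\int P_k\,\mathrm d\mu=r_k$ and $\langle P_{t-1},1\rangle_\nu=0$ by (3), this gives $r_t=r_{t-1}-m_t\delta_{t-1}$. $\square$
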